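# Reference Points in Frequency Linear-time Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The until operator of frequency linear-time temporal logic (fLTL) may choose the position up to which a frequency is measured. We show that this position cannot be pinned to the next marker: outside a meagre set of infinite words, every fLTL formula is equivalent to an LTL formula. Whether a formula has a non-meagre set of models is decidable, and EXPSPACE-complete when subformulas may be shared. Conversely, pinned operators cannot simulate the free choice, since nesting depth $d$ yields, up to continuous reductions, exactly the Boolean combinations of $\mathbf\Sigma^0_{d+2}$ sets. Moreover, no rational threshold strictly between 0 and 1 is definable from the others.

## 1 Introduction

Bollig, Decker, and Leucker [2] proposed fLTL as a way to relax the until of LTL. The formula $\alpha\,\mathsf U^{\ge r}\beta$ asks for a $\beta$-position, the *reference point*, before which $\alpha$ holds with frequency at least $r$. Any $\beta$-position may serve. This freedom broke the first undecidability proof for fLTL, which needed the very next marker to be a reference point. The erratum [3] measures frequencies up to unique last markers instead, and recovers the individual blocks by a backward induction (cf. [3, Remark 1]).

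Is this detour necessary, or can fLTL speak about the frequency up to the next marker? We show that it cannot. The logic defines $\{a^nb^n : n\ge0\}\#^\omega$, but not $\{a^nb^n : n\ge 0\}\#\Sigma^\omega$. The reason is that, on topologically generic words, all of fLTL collapses to LTL. The collapse is effective, so satisfiability by a generic word is decidable for the full logic.

We also determine what the free choice of reference points adds. Each level of nesting contributes exactly one level of the Borel hierarchy, whereas pinned operators contribute none. Finally, the reduction in [3] uses only the threshold $\frac12$ besides classical untils. We show that no proper subset of the rational thresholds in $(0,1)$ gives the full logic.

**Related work.** It is shown in [2] that fLTL defines non-context-free properties and has a decidable fragment extending LTL. Related logics are proved undecidable in [1, 4]. Model checking full fLTL is decidable over flat structures [6]. Our integer weights, and the distinction of cycles by their sign, already appear there. We know of no earlier inexpressibility results for full fLTL. A depth hierarchy is known for a logic on finite words that counts over entire prefixes [17].

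Correctness up to a meagre set was studied for classical temporal logics in [16]. The $\omega$-regular languages are Boolean combinations of $\mathbf\Sigma^0_2$ sets [13], while $\omega$-context-free languages [10] and alternating automata with boundedness conditions [11] reach every finite Borel level. Our lower bounds use Lipton's repeated squaring [14] and the true stages of computability theory [5, 7, 15].

**Outline.** Section 2 gives the definitions and states the results. Section 3 translates fLTL into LTL on generic words, and Section 4 determines the complexity of generic satisfiability. Section 5 treats words with a constant tail and the role of thresholds. Section 6 is about the Borel hierarchy.

## 2 Frequency Linear-Time Temporal Logic

**Preliminaries.** Let $\Sigma$ be a finite alphabet. We write $|u|_a$ for the number of $a$'s in $u\in\Sigma^*$, and $w|^i$ for the word $w\in\Sigma^\omega$ without its first $i$ letters. We let $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$ and $\sup\emptyset=\max\emptyset=-\infty$.

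A language $K\subseteq\Sigma^*$ is star-free iff it is recognized by a finite aperiodic monoid. In that case, one can compute an LTL formula defining $K\Sigma^\omega$ (see [8]).

The space $\Sigma^\omega$ carries the product topology. A set is *meagre* if it is disjoint from some countable intersection of dense open sets. Nonempty open sets are not meagre. The Borel classes $\mathbf\Sigma^0_k$ and $\mathbf\Pi^0_k$ are closed under continuous preimages, and $\mathbf\Pi^0_k\not\subseteq\mathbf\Sigma^0_k$ in $\{0,1\}^\omega$ for $k\ge1$ [12]. For $k=0$, both denote the clopen sets. A set $P$ *reduces* to $L$ if $P=f^{-1}(L)$ for a continuous map $f$.

**The Logic.** Formulas of fLTL are generated by
$$\varphi ::= a \mid \mathsf X\varphi \mid \varphi\,\mathsf U^{\ge r}\varphi \mid \neg\varphi \mid \varphi\wedge\varphi$$
with $a\in\Sigma$ and $r\in\mathbb Q\cap[0,1]$. Letters, $\mathsf X$, and the connectives have their usual meaning. We have $w\models\alpha\,\mathsf U^{\ge r}\beta$ if there is $j$ such that
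$$w|^j\models\beta\quad\text{and}\quad|\{i<j: w|^i\models\alpha\}|\ge r\cdot j.$$
The classical until $\mathsf U$ is $\mathsf U^{\ge1}$, and $\mathsf F$ and $\mathsf G$ are derived from it. As $\alpha\,\mathsf U^{\ge0}\beta$ is equivalent to $\mathsf F\beta$, we assume $r>0$. A set of letters stands for its disjunction.

An until is *proper* if $r<1$. The *thresholds* of a formula are the numbers $r$ of its proper untils, and its *depth* is the nesting depth of its proper untils.

The *pinned* until $\alpha\,\mathsf U^{\ge r}_{\mathsf{next}}\beta$ has the same semantics, except that $j$ must be the least position with $w|^j\models\beta$. It is not part of fLTL.

**Generic Words.** We call $w\in\Sigma^\omega$ *generic* if, for all $x,y\in\Sigma^*$ and $k\ge1$, it has a prefix $ux^my$ with $|u|\ge k$ and $m\ge k|u|$. Let $\mathit{Gen}$ be the set of generic words. Each triple $(x,y,k)$ defines a dense open condition, so the complement of $\mathit{Gen}$ is meagre. A generic word contains every finite word, and $aw$ is generic iff $w$ is.

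We can now state the results.

**Theorem 1.** *For every fLTL formula, one can compute an LTL formula with the same generic models.*

**Corollary 1.** *Let $\#\in\Sigma$ and $K\subseteq(\Sigma\setminus\{\#\})^*$. Then $K\#\Sigma^\omega$ is definable in fLTL iff $K$ is star-free.*

In contrast, $(a\,\mathsf U\,(b\,\mathsf U\,\mathsf G\#))\wedge(a\,\mathsf U^{\ge\frac12}\#)\wedge(b\,\mathsf U^{\ge\frac12}\#)$ defines $\{a^nb^n:n\ge0\}\#^\omega$.

**Theorem 2.** *The following problem is EXPSPACE-complete: Given $\Sigma$ and an fLTL formula $\varphi$, represented with shared subformulas and binary thresholds, does $\varphi$ have a generic model? Equivalently, is its set of models non-meagre?*

Only the lower bound relies on sharing. The models built in [3] end in $\#^\omega$ and are not generic. The pinned until remains undefinable on such words, by part (a) of the next theorem.

**Theorem 3.** *Let $\Sigma=\{a,b,\#\}$, and let $0<\lambda<1$ be rational. Even on the words in $\Sigma^*\#^\omega$,*

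- *(a) $a\,\mathsf U^{\ge\lambda}_{\mathsf{next}}\#$ is not equivalent to any fLTL formula, and*
- *(b) $a\,\mathsf U^{\ge\lambda}\#$ is not equivalent to any fLTL formula that avoids the threshold $\lambda$.*

**Theorem 4.** *Let $d\in\mathbb N$.*

- *(a) Every formula of depth at most $d$ defines a Boolean combination of $\mathbf\Sigma^0_{d+2}$ sets. This remains true if pinned untils are allowed and are not counted in the depth.*
- *(b) Let $0<r<1$ be rational. Every Boolean combination of $\mathbf\Sigma^0_{d+2}$ subsets of $\{0,1\}^\omega$ reduces to the set of models of an fLTL formula, over a suitable alphabet, of depth at most $d$ and with no threshold other than $r$.*

Let fLTL$[R,d]$ consist of the formulas, over any alphabet, with thresholds in $R$ and depth at most $d$.

**Corollary 2.** *The logic fLTL and the extension of LTL by pinned untils are expressively incomparable. For nonempty $R,R'\subseteq\mathbb Q\cap(0,1)$ and $d,d'\ge1$, every formula of fLTL$[R,d]$ has an equivalent in fLTL$[R',d']$ iff $R\subseteq R'$ and $d\le d'$.*

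*Proof.* For $d\ge1$, apply Theorem 4(b) to a set in $\mathbf\Pi^0_{d+2}\setminus\mathbf\Sigma^0_{d+2}$. By Theorem 4(a), the resulting formula has no equivalent of smaller depth, even with pinned untils. The remaining separations are Theorem 3. q.e.d.

## 3 From fLTL to LTL (Proof of Theorem 1)

**Idea of the Translation.** Read from right to left, a frequency until is a counter. A $\beta$-position lifts a negative counter to zero, but nothing brings a large counter down quickly. If the counter can be pumped up, a generic word makes it infinite. Otherwise, only finitely many of its values matter. In both cases a finite automaton suffices, and the argument can be repeated for the next subformula.

### 3.1 Values and Automata

Let $\theta=\alpha\,\mathsf U^{\ge p/q}\beta$. We set $\mathit{wt}(w)=q-p$ if $w\models\alpha$, and $\mathit{wt}(w)=-p$ otherwise. We set $\mathit{rs}(w)=0$ if $w\models\beta$, and $\mathit{rs}(w)=-\infty$ otherwise. The *value* of $\theta$ is
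$$\mathit{val}_\theta(w)=\sup\Big\{\sum_{i<j}\mathit{wt}(w|^i): w|^j\models\beta\Big\}\in\overline{\mathbb Z}.$$
Then $w\models\theta$ iff $\mathit{val}_\theta(w)\ge0$, and
$$\mathit{val}_\theta(aw)=\max\{\mathit{val}_\theta(w)+\mathit{wt}(aw),\ \mathit{rs}(aw)\}.\tag{1}$$

An *automaton* is a nonempty finite set $Q$ with a left action of $\Sigma^*$, so that $(uu')\cdot s=u\cdot(u'\cdot s)$. It is *counter-free* if every sequence $(u^n\cdot s)_n$ is eventually constant, that is, if its transition monoid is aperiodic.

Suppose that the states carry truth values for $\alpha$ and $\beta$. Then $\mathit{wt}(s)$ and $\mathit{rs}(s)$ are defined for $s\in Q$. We let
$$\mathit{wt}(a_1\dots a_n,s)=\sum_{i=1}^n\mathit{wt}(a_i\dots a_n\cdot s).$$
A *cycle* is a pair $(x,s)$ with $x\cdot s=s$, and its weight is $\mathit{wt}(x,s)$. Rule (1) defines an action on $Q\times\overline{\mathbb Z}$, which unfolds to
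$$u\cdot(s,v)=\big(u\cdot s,\ \max\{v+\mathit{wt}(u,s),\ \rho(u,s)\}\big).\tag{2}$$
Here, $\rho(u,s)$ is the maximum of $\mathit{wt}(u_1,u_2\cdot s)$ over all factorizations $u=u_1u_2$ such that $u_2\neq\varepsilon$ and $u_2\cdot s$ satisfies $\beta$.

If no cycle is positive, we put $\pi(s)=\sup_u\mathit{wt}(u,s)$ and $B=\max_s\pi(s)$. For $v<+\infty$, the *truncation* $\lfloor s,v\rfloor$ is $(s,v)$ if $v+\pi(s)\ge0$, and $(s,-\infty)$ otherwise. For an integer $C\ge B$, let
$$P_C=\{(s,v): v=-\infty\ \text{ or }\ 0\le v+\pi(s)\le C\}.$$

**Lemma 1.** *Let $Q$ be counter-free and without positive cycles.*

- *(a) We have $0\le\pi(s)\le q|Q|$. In particular, truncation does not change whether $v\ge0$.*
- *(b) We have $\lfloor u\cdot\lfloor s,v\rfloor\rfloor=\lfloor u\cdot(s,v)\rfloor$.*
- *(c) With the action $(s,v)\mapsto\lfloor u\cdot(s,v)\rfloor$, the set $P_C$ is a counter-free automaton.*

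*Proof.* Removing a cycle from a path does not decrease its weight, and the empty path has weight $0$. This gives (a). By the definition of $\pi$,
$$\mathit{wt}(u,s)+\pi(u\cdot s)\le\pi(s).\tag{3}$$
If $v+\pi(s)<0$, then (3) shows that the first argument of the maximum in (2) is truncated to $-\infty$. Truncation is monotone and so commutes with maxima. This gives (b).

By (3), $v+\pi(s)\le C$ implies $v+\mathit{wt}(u,s)+\pi(u\cdot s)\le C$. Also by (3), $\rho(u,s)+\pi(u\cdot s)\le B$. So the maps in (c) preserve $P_C$, and they form an action by (b). When we iterate $u$, the first component becomes constant. From then on, the second is transformed by a fixed monotone map on a finite chain, so it becomes constant too. q.e.d.

### 3.2 Automata for Generic Words

**Lemma 2.** *For every fLTL formula $\varphi$, there are a counter-free automaton $Q$ and a surjection $\mathit{st}:\mathit{Gen}\to Q$ such that*

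- *(M1) $\mathit{st}(aw)=a\cdot\mathit{st}(w)$,*
- *(M2) $z\cdot Q$ is a singleton for some word $z$, and*
- *(M3) $\mathit{st}(w)$ determines which subformulas of $\varphi$ hold in $w$.*

*The automaton and the truth values at its states are computable from $\varphi$.*

*Proof.* We first draw a consequence of (M1) and (M2). Every generic word has the form $uzw'$ with $w'$ generic. Hence, for every $s$ in the image of $\mathit{st}$, there is a word $y_s$ with $y_s\cdot Q=\{s\}$. The image is also closed under the action. It therefore consists exactly of the states that are reachable from every state. So surjectivity can always be restored, effectively, by discarding the other states.

We start with $Q=\Sigma$ and $a\cdot s=a$, where $\mathit{st}(w)$ is the first letter of $w$. We then treat the subformulas bottom-up. Boolean connectives need no change. For $\mathsf X\alpha$, we add a bit and let $a\cdot(s,b)=(a\cdot s,b')$, where $b'$ is the truth value of $\alpha$ at $s$. This automaton is counter-free, and $az$ witnesses (M2) for any letter $a$.

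Now let $\theta=\alpha\,\mathsf U^{\ge p/q}\beta$. If no state satisfies $\beta$, then $\theta$ is false on $\mathit{Gen}$. Otherwise, there are three cases.

**Case 1: some cycle $(x,s)$ is positive.** Let $t$ satisfy $\beta$, and let $k=q(1+|y_s|)$. A generic word has a prefix $ux^my_sy_t$ with $|u|\ge k$ and $m\ge k|u|$. The position after $ux^my_s$ satisfies $\beta$, and the total weight before it is at least $m-q(|u|+|y_s|)\ge0$. Thus, $\theta$ is true on $\mathit{Gen}$, and we keep $Q$.

**Case 2: all cycles have weight zero.** If $u\cdot t=s$, then $(y_tu,t)$ is a cycle, so $\mathit{wt}(u,t)=-\mathit{wt}(y_t,s)$. Every state occurs at some position of a generic word $w$. Therefore,
$$\mathit{val}_\theta(w)=\max\{-\mathit{wt}(y_t,\mathit{st}(w)): t\text{ satisfies }\beta\}.$$
This depends only on $\mathit{st}(w)$, and we keep $Q$.

**Case 3: no cycle is positive, and some cycle $(x,s)$ is negative.** By (3), $\mathit{val}_\theta(w)+\pi(\mathit{st}(w))\le B$. We take the automaton $P_B$ and the map $w\mapsto\lfloor\mathit{st}(w),\mathit{val}_\theta(w)\rfloor$. Properties (M1) and (M3) follow from (1) and Lemma 1.

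For (M2), note that $y_s$ sends every state of $P_B$ to some $(s,v)$ with $v+\pi(s)\le B$. Then $v+\mathit{wt}(x^{B+1},s)+\pi(s)<0$. By (2), the word $x^{B+1}y_s$ sends every state to $\lfloor s,\rho(x^{B+1},s)\rfloor$. q.e.d.

*Proof of Theorem 1 and Corollary 1.* Let $K_\varphi$ be the set of words $u$ such that all states in $u\cdot Q$ satisfy $\varphi$. It is recognized by the transition monoid of $Q$, so it is star-free. By (M1), a generic word with a prefix in $K_\varphi$ satisfies $\varphi$. Conversely, a generic model has a prefix $uz$, and this prefix is in $K_\varphi$. Thus, an LTL formula for $K_\varphi\Sigma^\omega$ proves Theorem 1.

Suppose that $\varphi$ defines $K\#\Sigma^\omega$. A word $u$ without $\#$ is in $K$ iff $u\#w\models\varphi$ for all generic $w$, that is, iff $u\#\in K_\varphi$. Star-free languages are closed under quotients and intersection, so $K$ is star-free. Conversely, if $K$ is star-free, then so is $K\#$, and $K\#\Sigma^\omega$ is definable in LTL. q.e.d.

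*Remark 1.* With the classical past operators, one can take "the first $\#$ of the word" as the reference point. By Corollary 1, these operators increase the expressive power of fLTL at the initial position. For LTL, they do not [8].

## 4 Generic Satisfiability (Proof of Theorem 2)

### 4.1 The Upper Bound

If $\varphi$ has a generic model, then $K_\varphi\neq\emptyset$, so the models fill a nonempty open set up to a meagre set. Otherwise, they form a meagre set. The two questions in Theorem 2 are therefore equivalent, and both ask whether some state of $Q$ satisfies $\varphi$.

Let $n$ be the size of the input. A step in Lemma 2 takes $|Q|$ states to at most $|Q|(q|Q|+2)$, where $q\le2^n$. Hence, all automata have $2^{2^{O(n)}}$ states. To obtain one transition table from the previous one, we need reachability, the existence of positive and of negative cycles, and the numbers $\pi(s)$. These are questions about paths of length at most $|Q|$, which can be guessed while storing a few states, a length, and a weight.

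By Savitch's theorem, each step is computable in work space $2^{O(n)}$. We compose the at most $n$ steps by recomputing table entries on demand. This takes exponential space.

### 4.2 From Counter Machines to Timer Programs

Halting is EXPSPACE-hard for deterministic counter machines of size $n$, with increments, decrements, and zero tests, whose counters start at $0$ and stay in $\{0,\dots,2^{2^n}\}$ (see [9]). We fix such a machine $\mathcal M$ and put $N_k=2^{2^k}$.

**Idea of Encoding.** A counter that can be pumped is useless on generic words. We therefore let a counter go up only after it has gone down equally often. Smaller counters enforce this, using nested loops as in [14].

We use integer variables called *timers*. The instructions $\mathsf{up}(\mathsf x)$ and $\mathsf{down}(\mathsf x)$ add $1$ and $-1$, and $\mathsf{raise}(\mathsf x)$ replaces $\mathsf x$ by $\max\{\mathsf x,0\}$. A test asks whether $\mathsf x<0$. There are timers $\mathsf y_k,\mathsf z_k$ of *level* $k$ for $0\le k\le n$, and one further timer of level $n$ for each counter of $\mathcal M$. We define macros $\mathit{times}$ and $\mathit{repeat}_k$ and, for each timer $\mathsf x$ of level $k$, a procedure $\mathit{load}(\mathsf x)$:

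$$\begin{aligned}
\mathit{times}(\mathsf y)\{S\}&=\mathit{load}(\mathsf y);\ \textbf{loop}\ \{\mathsf{down}(\mathsf y);\ \textbf{if}\ \mathsf y<0\ \textbf{exit loop};\ S\}\\
\mathit{repeat}_0\{S\}&=S;\,S\\
\mathit{repeat}_{k+1}\{S\}&=\mathit{times}(\mathsf y_k)\{\mathit{times}(\mathsf z_k)\{S\}\}\\
\mathit{load}(\mathsf x)&=\mathit{repeat}_k\{\mathsf{down}(\mathsf x)\};\ \mathsf{raise}(\mathsf x);\ \mathit{repeat}_k\{\mathsf{up}(\mathsf x)\}
\end{aligned}$$

Timers start at $0$, and $\mathsf{up}(\mathsf x)$ and $\mathsf{raise}(\mathsf x)$ will occur only in $\mathit{load}(\mathsf x)$. By induction on $k$, the macro $\mathit{repeat}_k$ runs its body $N_k$ times, a timer of level $k$ never exceeds $N_k$, and loading sets it to $N_k$.

The main program simulates $\mathcal M$ modulo $N_n+1$:

- A decrement of $\mathsf x$ is $\mathsf{down}(\mathsf x)$, followed by $\mathit{load}(\mathsf x)$ if $\mathsf x<0$.
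- An increment consists of $N_n$ decrements, counted by $\mathit{times}(\mathsf y_n)$.
- A zero test decrements, branches on whether the timer had to be loaded, and increments in both branches.
- Initially, each counter is loaded and then incremented, which sets it to $0$.

The program has polynomial size and no recursion. It loads every timer before testing it, and it halts iff $\mathcal M$ does.

### 4.3 From Timer Programs to fLTL

Let $E$ be the set of control-flow edges, including call edges, return edges, and one edge for each outcome of a test. We write $E_\iota$ for the set of edges with instruction or outcome $\iota$, and $E_{\mathsf{halt}}$ for those entering the halting location. The alphabet is $E\cup\{e':e\in E\}\cup\{\#\}$. A path $e_1\dots e_m$ is encoded from right to left, as $e_me_m'\dots e_1e_1'\#$.

An LTL formula $\mathit{legal}$ of polynomial size expresses the following conditions on the current letter:

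- A letter $e$ is followed by $e'$.
- A letter $e'$ is followed by an edge entering the source of $e$, or by $\#$ if that source is initial.
- If $e$ returns from a procedure to a call site, then the nearest call of this procedure to the right comes from that site.

As there is no recursion, $\mathit{ok}_0=\mathit{legal}\;\mathsf U\,\#$ says that the letters up to the next $\#$ encode an initial part of a control path. Test outcomes are not yet checked. For a timer $\mathsf x$ of level $k$, we let

$$\begin{aligned}
A_{\mathsf x}&=\{e':e\in E_{\mathsf{up}(\mathsf x)}\}\cup(E\setminus E_{\mathsf{down}(\mathsf x)})\\
\theta_{\mathsf x}&=(\mathit{ok}_k\wedge A_{\mathsf x})\ \mathsf U^{\ge\frac12}\,E_{\mathsf{raise}(\mathsf x)}\\
\mathit{ok}_{k+1}&=\mathit{ok}_k\wedge\Big(\Big(\bigwedge_{\mathsf x\text{ of level }k}(E_{\mathsf x\ge0}\Rightarrow\theta_{\mathsf x})\wedge(E_{\mathsf x<0}\Rightarrow\neg\theta_{\mathsf x})\Big)\ \mathsf U\ \#\Big).
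\end{aligned}$$

Read a word from right to left, using (1). While $\mathit{ok}_k$ holds, the two letters of an edge have weights $(+1,+1)$ for $\mathsf{up}(\mathsf x)$, $(-1,-1)$ for $\mathsf{down}(\mathsf x)$, and $(-1,+1)$ otherwise. So each edge acts on half the value of $\theta_{\mathsf x}$ just as it acts on $\mathsf x$. Once $\mathit{ok}_k$ fails, all weights are $-1$ until another $\#$ is read. The letter $\#$ also has weight $-1$.

**Claim 1.** *Consider a word with infinitely many $\#$, and a timer $\mathsf x$ of level $k$. The value of $\theta_{\mathsf x}$ is at most $2N_k$ at every position. It equals $2N_k$ wherever a call of $\mathit{load}(\mathsf x)$ ends and $\mathit{ok}_k$ holds.*

*Proof of Claim 1.* We use induction on $k$. While $\mathit{ok}_k$ holds, a call of $\mathit{load}(\mathsf x)$ applies the sequence $\mathsf{down}^{N_k}\,\mathsf{raise}\;\mathsf{up}^{N_k}$ to $\mathsf x$, or an initial part of it if the call is cut short. For $k=0$, this follows from the control flow. For $k>0$, the tests of level $k-1$ agree with the values of the corresponding formulas. By the induction hypothesis, each completed loop at that level has run its body $N_{k-1}$ times.

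Run (1) leftwards from a $\#$, starting with any value at most $2N_k$. Outside the $\mathsf{up}$-phases of these calls, a value $v$ never grows beyond $\max\{v,0\}$. So each $\mathsf{up}$-phase starts at exactly $0$, stays at most $2N_k$, and reaches $2N_k$ if completed. In particular, the bound $2N_k$ is preserved.

The actual value at a position is the supremum of the results obtained by starting with $-\infty$ at the occurrences of $\#$ to its right. It is therefore at most $2N_k$. Starting with the actual value now gives the second assertion. ◇

Let $\varphi=E_{\mathsf{halt}}\wedge\mathit{ok}_{n+1}$. With shared subformulas, it has polynomial size. Suppose that a generic word satisfies $\varphi$, and consider the path encoded before its first $\#$. By Claim 1, once $\mathsf x$ has been loaded, the value of $\theta_{\mathsf x}$ is twice that of $\mathsf x$. All test outcomes are thus correct, and the program halts.

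Conversely, suppose that the program halts, and append a generic word to the encoding of its run. Then $\mathit{ok}_0$ holds throughout the encoding. If $\mathit{ok}_k$ holds throughout, then Claim 1 shows that the tests of level $k$ agree with the formulas $\theta_{\mathsf x}$, so $\mathit{ok}_{k+1}$ holds throughout as well. We obtain a generic model of $\varphi$. This concludes the proof of Theorem 2.

## 5 Words with a Constant Tail (Proof of Theorem 3)

**Idea of the Proof.** No word in $W=\Sigma^*\#^\omega$ is generic. However, we can pump a counter in a sequence of such words and pass to the limit. For (b), we do so for the counters of a given formula while keeping the counter of $a\,\mathsf U^{\ge\lambda}\#$ finite.

### 5.1 Limit Configurations

Let $\lambda=p_0/q_0$ and $\eta=a\,\mathsf U^{\ge\lambda}\#$, and fix an fLTL formula $\varphi$. A *configuration* assigns a value in $\overline{\mathbb Z}$ to each until subformula of $\varphi$ or $\eta$, and a truth value to each of their other subformulas. It satisfies an until formula if the value is nonnegative. With the order topology on $\overline{\mathbb Z}$, the configurations form a compact metrizable space, on which all truth values are locally constant.

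Each word $w$ has a configuration $\mathit{conf}(w)$. Rule (1) and the semantics of the other operators compute $\mathit{conf}(cw)$ bottom-up from the letter $c$ and $\mathit{conf}(w)$. The same rules define an action of $\Sigma^*$ on all configurations by continuous maps. The closure $Z$ of $\mathit{conf}(W)$ is compact and closed under this action.

Let $\{a,b\}\subseteq\Gamma\subseteq\Sigma$, and let $Y\subseteq Z$ be nonempty and closed under the action of $\Gamma$. Consider a counter-free automaton $Q$ over $\Gamma$ whose states carry truth values for a set $\Psi$ of subformulas. A pair $(\gamma,s)\in Y\times Q$ *matches* if $u\cdot\gamma$ and $u\cdot s$ agree on $\Psi$ for all $u\in\Gamma^*$. We call $\Psi$ *tame* if such an automaton and a matching pair exist.

If $(\gamma,s)$ matches, so does $(u\cdot\gamma,u\cdot s)$. By moving to a bottom component, we may thus assume that $Q$ is strongly connected. If the pairs $(\gamma_n,s)$ match and $\gamma\in Y$ is a limit point of $(\gamma_n)_n$, then $(\gamma,s)$ matches by continuity.

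For two choices of $Y$ and $\Gamma$, we will show bottom-up that the set of subformulas of $\varphi$ is tame. Letters, connectives, and $\mathsf X$ are handled as in Lemma 2. Let $\theta=\alpha\,\mathsf U^{\ge p/q}\beta$ with $\alpha,\beta\in\Psi$. If $(\gamma,s)$ matches and $\theta$ has value $v$ in $\gamma$, then its value in $u\cdot\gamma$ is given by (2). So $\Psi\cup\{\theta\}$ is tame in each of these situations:

- (T1) We have $v=+\infty$, so that $\theta$ holds in every $u\cdot\gamma$.
- (T2) The value of $\theta$ is $-\infty$ in every $u\cdot\gamma$.
- (T3) We have $v<+\infty$, and no cycle is positive. Here we use Lemma 1, with the state $\lfloor s,v\rfloor$ of $P_C$ for $C$ large enough.

It remains to deal with a positive cycle $(x,t)$.

### 5.2 The Pinned Until

Take $Y=Z$ and $\Gamma=\Sigma$. Unless (T2) applies, $\theta$ has a value above $-\infty$ in some $u\cdot\gamma$. By strong connectivity, we can extend $u$ to the left so that $u\cdot s=t$. A limit point of $(x^nu\cdot\gamma)_n$ matches $t$ and gives $\theta$ the value $+\infty$. So (T1) applies to this new pair.

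Hence, for some $\gamma\in Z$, the language $\{u\in\{a,b\}^*: u\#\cdot\gamma\models\varphi\}$ is regular. Suppose that $\varphi$ is equivalent to $a\,\mathsf U^{\ge\lambda}_{\mathsf{next}}\#$ on $W$. Then this language is $\{u:|u|_a\ge\lambda|u|\}$ for every $\gamma\in\mathit{conf}(W)$ and, by continuity, for every $\gamma\in Z$. As that language is not regular, Theorem 3(a) follows.

### 5.3 Independence of Thresholds

Suppose that $\varphi$ avoids the threshold $\lambda$ and is equivalent to $\eta$ on $W$. Then $\varphi$ and $\eta$ agree on $Z$. Let $h(\gamma)$ be the value of $\eta$ in $\gamma$. For $u\in\{a,b\}^*$, we have
$$h(u\cdot\gamma)=h(\gamma)+(q_0-p_0)|u|_a-p_0|u|_b.\tag{4}$$

Let $\mathit{Inf}(\gamma)$ be the set of until formulas with value $+\infty$ in $\gamma$. It is unchanged by the action. Choose $I$ maximal under inclusion among the sets $\mathit{Inf}(\gamma)$ with $\gamma\in Z$ and $h(\gamma)<+\infty$. Such configurations exist, for example $\mathit{conf}(\#^\omega)$. We take
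$$\Gamma=\{a,b\},\qquad Y=\{\gamma\in Z: h(\gamma)\in\mathbb Z\text{ and }\mathit{Inf}(\gamma)=I\}.$$
The set $Y$ is nonempty, because $h(\#\cdot\gamma)$ is finite whenever $h(\gamma)<+\infty$. Compactness and the maximality of $I$ give two properties of sequences $(\gamma_n)_n$ in $Y$:

- (L1) If $h(\gamma_n)$ is bounded above, so are the values of every until formula outside $I$.
- (L2) If $h(\gamma_n)$ is constant, every limit point lies in $Y$.

We return to $\theta$ and the positive cycle $(x,t)$. By (T1), we may assume $\theta\notin I$.

**Case 1: some state $t'$ satisfies $\beta$.** Let $M=q_0|x|$. Choose words $y,y_n$ of length less than $|Q|$ with $y_nb^{Mn}\cdot s=t'$ and $y\cdot t'=t$. For $n\ge1$, the value of $\theta$ in $y_nb^{Mn}\cdot\gamma$ is nonnegative. Its value in $\gamma_n=x^nyy_nb^{Mn}\cdot\gamma$ is therefore at least $n-q|Q|$. By (4), $h(\gamma_n)$ is bounded above. This contradicts (L1), so the case does not occur.

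**Case 2: no state satisfies $\beta$.** The value of $\theta$ in $u\cdot\gamma$ is $v+\mathit{wt}(u,s)$. By (T2), it suffices to find a matching pair in which the value is $-\infty$. So suppose that $v$ is finite.

As $Q$ is counter-free, there are states with $a\cdot t_a=t_a$ and $b\cdot t_b=t_b$. Choose $y_0,y_1$ with $y_0\cdot s=t_a$ and $y_1\cdot t_a=t_b$. Each configuration $b^ny_1a^my_0\cdot\gamma$ matches $t_b$. For some integers $h_0$ and $v_0$, it gives $\eta$ and $\theta$ the values
$$h_0+m(q_0-p_0)-np_0\qquad\text{and}\qquad v_0+m\,\mathit{wt}(t_a)+n\,\mathit{wt}(t_b).$$
Taking $m=0$, we get $\mathit{wt}(t_b)\le0$ from (L1). A positive cycle exists, so $q-p>0$. Therefore, $\mathit{wt}(t_b)=-p$.

Now take $m=jp_0$ and $n=j(q_0-p_0)$. The value of $\eta$ is constant, and that of $\theta$ is $v_0+j\delta$, where
$$\delta=\begin{cases}p_0q-q_0p&\text{if }\mathit{wt}(t_a)=q-p,\\ -q_0p&\text{if }\mathit{wt}(t_a)=-p.\end{cases}$$
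Since $p/q\ne\lambda$ and $p>0$, we have $\delta\ne0$. By (L1), $\delta<0$. By (L2), a limit point for $j\to\infty$ lies in $Y$. It matches $t_b$ and gives $\theta$ the value $-\infty$, as required.

Altogether, $\{u\in\Gamma^*:u\cdot\gamma\models\varphi\}$ is regular for some $\gamma\in Y$. But this language equals $\{u:h(u\cdot\gamma)\ge0\}$, which is not regular by (4). This concludes the proof of Theorem 3.

## 6 Nesting Depth and Borel Rank (Proof of Theorem 4)

### 6.1 Every Level of Nesting Adds at Most One Borel Level

Let $\varphi$ have depth at most $d$. We regard a classical until as the equivalent pinned until with $r=1$. Write $[\chi]_i=\{w:w|^i\models\chi\}$. A set is $\mathbf\Sigma^0_k$ *on* $C$ if it agrees on $C$ with a $\mathbf\Sigma^0_k$ set. It is $\mathbf\Delta^0_k$ on $C$ if this also holds for its complement.

We treat the subformulas bottom-up. We maintain a finite partition $\mathcal D$ of $\Sigma^\omega$ into Boolean combinations of $\mathbf\Sigma^0_{d+2}$ sets, and a countable refinement $\mathcal C$ of $\mathcal D$, such that:

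- (B1) Each $C\in\mathcal C$ is $\mathbf\Sigma^0_{d+2}$ on the set $D\in\mathcal D$ containing it.
- (B2) If $\chi$ has been treated and has depth $e$, then every $[\chi]_i$ is $\mathbf\Delta^0_{e+1}$ on each $C\in\mathcal C$.

Both partitions start out trivial, and refining them preserves (B2). Letters, connectives, and $\mathsf X$ need no refinement. Neither does an unpinned proper until $\theta$ of depth $e$. Indeed, $[\theta]_i$ is a countable union of finite Boolean combinations of sets that are $\mathbf\Delta^0_e$ on $C$. It is thus $\mathbf\Sigma^0_e$, and hence $\mathbf\Delta^0_{e+1}$, on $C$.

Let $\theta=\alpha\,\mathsf U^{\ge r}_{\mathsf{next}}\beta$. Let $\ell(w)$ be the least $N$ such that $\beta$ fails at all positions from $N$ on, and $\infty$ if there is none. For finite $N$, the set $\{\ell=N\}$ agrees on each $C$ with a $\mathbf\Pi^0_{d+1}$ set. By (B1), $C\cap\{\ell=N\}$ is $\mathbf\Sigma^0_{d+2}$ on $D$. Taking the union over $C$ and $N$, so is $\{\ell<\infty\}$.

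We split each $D$ according to whether $\ell$ is finite, and each $C$ according to the value of $\ell$. The new members of $\mathcal D$ have the required form, and (B1) is preserved. Consider a new member of $\mathcal C$. If $i\ge\ell$ there, then $\theta$ is false at position $i$. Otherwise, a first $\beta$-position $j\ge i$ exists. Then both $[\theta]_i$ and its complement are unions, over $j$, of finite Boolean combinations of sets $[\alpha]_m$ and $[\beta]_m$. This gives (B2).

In the end, $[\varphi]_0$ is the countable union of the sets $[\varphi]_0\cap C$. By (B1) and (B2), it is $\mathbf\Sigma^0_{d+2}$ on each of the finitely many $D\in\mathcal D$. This proves Theorem 4(a).

### 6.2 Every Borel Level of Finite Rank is Reached

**Idea of Encoding.** A negated frequency until can say that a sequence of numbers will stay above its current value forever. Dekker [7] used this property to recognize the stages at which an enumeration has settled on an initial segment. Nesting the until iterates his construction.

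Given sequences $(h^1_t)_t,\dots,(h^k_t)_t$ of natural numbers, let $T_0=\mathbb N$ and
$$T_i=\{t\in T_{i-1}: h^i_{t'}>h^i_t\text{ for all }t'\in T_{i-1}\text{ with }t'>t\}.$$
The next lemma is a finite-level form of the true-stages construction [5, 15]. We prove the version that we need. For a nonempty bit string $g$, let $g^-$ be $g$ without its last bit.

**Lemma 3.** *Let $A_0,A_1,\ldots\subseteq\{0,1\}^\omega$ be all in $\mathbf\Sigma^0_k$ or all in $\mathbf\Pi^0_k$. There are locally constant maps $h^1_t,\dots,h^k_t:\{0,1\}^\omega\to\mathbb N$ and $g_t:\{0,1\}^\omega\to\{0,1\}^*$, for $t\in\mathbb N$, with the following property. For every argument $x$, the set $T_k=\{t_0<t_1<\cdots\}$ is infinite, and $g_{t_j}$ is the prefix of length $j$ of the characteristic sequence of $\{n:x\in A_n\}$.*

*Proof.* The two cases are equivalent by flipping bits. For $k=0$, let $g_t$ be the prefix of length $t$.

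For the step, write $A_n\in\mathbf\Sigma^0_{k+1}$ as $\bigcup_mB_{\langle n,m\rangle}$, where $B_{\langle n,m\rangle}\in\mathbf\Pi^0_k$ and $\langle\cdot,\cdot\rangle$ is a pairing bijection. Apply the induction hypothesis to $B_0,B_1,\dots$ For a string $g$, let $V(g)$ be the set of all $n$ such that some bit $\langle n,m\rangle$ of $g$ is $1$. Let $e(g)=n$ if $g\ne\varepsilon$ and $V(g)\setminus V(g^-)=\{n\}$, and let $e(g)=|g|$ otherwise. We put $h^{k+1}_t=e(g_t)$.

Fix $x$ and write $e_j=e(g_{t_j})$. Each number occurs at most twice in this sequence, so $e_j\to\infty$. Hence,
$$J=\{j: e_{j'}>e_j\text{ for all }j'>j\}$$
is infinite, and $T_{k+1}=\{t_j:j\in J\}$.

Let $j\in J$. An index $i<j$ is in $J$ iff $e_{i'}>e_i$ for all $i<i'\le j$. So the number $c=|J\cap\{0,\dots,j-1\}|$ can be read off $g_{t_j}$, by a rule $c(\cdot)$ that does not depend on $x$. As $(e_i)_i$ is strictly increasing on $J$, we have $c\le e_j$. No number up to $e_j$ enters $V$ after index $j$. Thus, $V(g_{t_j})$ and $\{n:x\in A_n\}$ agree below $c$. As the new $g_t$, we take the first $c(g_t)$ bits of the characteristic sequence of $V(g_t)$. q.e.d.

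Now let $P$ be a Boolean combination of $P_1,\dots,P_l\in\mathbf\Pi^0_{d+2}$, and write $P_i=\bigcap_n\bigcup_mB_{i,n,m}$ with $B_{i,n,m}\in\mathbf\Pi^0_d$. Apply Lemma 3 to an enumeration of all the $B_{i,n,m}$. For a string $g$, let $n_i(g)$ be the least $n$ for which $g$ records membership in no set $B_{i,n,m}$. Call $t$ *$i$-marked* if $g_t\neq\varepsilon$ and $n_i(g_t)>n_i(g_t^-)$. The sequence $(n_i(g_{t_j}))_j$ is nondecreasing, and it is unbounded iff $x\in P_i$. Therefore,
$$x\in P_i\iff\text{infinitely many }t\in T_d\text{ are }i\text{-marked}.\tag{5}$$

**The Encoding.** Let $r=p/q$. Letters are sets of propositions from $\{\#,a_1,\dots,a_d,b_1,\dots,b_l\}$, and a proposition abbreviates the set of letters containing it. We map $x$ to a sequence of blocks. Let $L_t=\sum_{k=1}^d|h^k_t-h^k_{t+1}|$. Block $t$ has length $q+qL_t$ and is labeled as follows:

- Its first position carries $\#$, and it carries $b_i$ iff $t$ is $i$-marked. These propositions occur nowhere else in the block.
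- The proposition $a_k$ holds exactly at the first $p$ of the first $q$ positions, and at the first $pL_t+h^k_t-h^k_{t+1}$ of the other $qL_t$ positions.

The last number lies between $0$ and $qL_t$, since $1\le p\le q-1$. Each block is a locally constant function of $x$, so the encoding is continuous.

**The Formula.** Consider the factor that begins $q$ positions after the start of block $t$ and ends just before block $t'>t$. The number of its $a_k$-positions, minus $r$ times its length, telescopes to $h^k_t-h^k_{t'}$. So it meets the threshold $r$ iff $h^k_{t'}\le h^k_t$. Define
$$\tau_0=\#,\qquad\tau_k=\tau_{k-1}\wedge\neg\,\mathsf X^q\big(a_k\,\mathsf U^{\ge r}\,\tau_{k-1}\big).$$
By induction, $\tau_k$ has depth $k$ and holds exactly at the first positions of the blocks $t\in T_k$. By (5), $x\in P_i$ iff the encoding of $x$ satisfies $\mathsf{GF}(\tau_d\wedge b_i)$. Thus, $P$ reduces to the set of models of the corresponding Boolean combination of these formulas. This concludes the proof of Theorem 4.

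## References

[1] B. Bednarczyk and J. Michaliszyn. "Most of" leads to undecidability: Failure of adding frequencies to LTL. In *FoSSaCS*, LNCS 12650, pages 82–101, 2021.

[2] B. Bollig, N. Decker, and M. Leucker. Frequency linear-time temporal logic. In *TASE*, pages 85–92, 2012.

[3] B. Bollig, N. Decker, and M. Leucker. Erratum to "Frequency linear-time temporal logic". arXiv:2010.00296, 2020.

[4] P. Bouyer, N. Markey, and R. M. Matteplackel. Averaging in LTL. In *CONCUR*, 2014.

[5] A. Day, N. Greenberg, M. Harrison-Trainor, and D. Turetsky. Iterated priority arguments in descriptive set theory. arXiv:2211.07958, 2022.

[6] N. Decker, P. Habermehl, M. Leucker, A. Sangnier, and D. Thoma. Model-checking counting temporal logics on flat structures. In *CONCUR*, 2017. arXiv:1706.08608.

[7] J. C. E. Dekker. A theorem on hypersimple sets. *Proc. Amer. Math. Soc.*, 5, 1954.

[8] V. Diekert and P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*. Amsterdam University Press, 2008.

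[9] J. Esparza. Decidability and complexity of Petri net problems: An introduction. In *Lectures on Petri Nets I*, LNCS 1491, 1998.

[10] O. Finkel. Topological properties of omega context-free languages. *Theoret. Comput. Sci.*, 262, 2001.

[11] S. Hummel and M. Skrzypczak. The topological complexity of MSO+U and related automata models. *Fund. Inform.*, 119, 2012.

[12] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] L. H. Landweber. Decision problems for ω-automata. *Math. Systems Theory*, 3, 1969.

[14] R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.

[15] A. Montalbán. Priority arguments via true stages. *J. Symb. Log.*, 79, 2014.

[16] D. Varacca and H. Völzer. Temporal logics and model checking for fairly correct systems. In *LICS*, 2006.

[17] A. Yang, M. Cadilhac, and D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. In *NeurIPS*, 2025.
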